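\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Offline Adversarial Policies in the Multiplicative Learning System: A Short Proof by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner uses the multiplicative weight (MW) rule to combine an honest expert of accuracy $\mu$ with a malicious expert, who commits in advance to $N$ predictions in order to maximize the learner's absolute loss. Etesami, Kiyavash, Leon, and Poor proved that lying at every stage is optimal up to a factor $1+O(\sqrt{(\ln N)/N})$. We give a short, self-contained proof of this theorem. It consists of an identity for the loss at a single stage and the observation that the malicious expert's weight is a symmetric function of the honest expert's errors. The only probabilistic estimate needed is the variance of a sample mean. The proof also removes the logarithm: no offline policy gains more than $\sqrt{\mu(1-\mu)N}$ over constant lying, whatever the horizon, the learning rate, and the initial weights. A separate argument shows that this bound is asymptotically tight up to the factor $\sqrt{2/\pi}$.
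\end{abstract}

\section{Introduction}

The multiplicative weight (MW) rule predicts with a weighted average of expert advice and multiplies an expert's weight by a factor $\epsilon\in(0,1)$ after each of his mistakes \cite{lw,cbl}. In applications such as rating systems and sensor networks, one of the experts may want the learner to fail. Such an expert faces a trade-off. A lie does damage now but costs him influence, while a truthful report buys influence for later lies.

Truong and Kiyavash \cite{tk} introduced a model of this trade-off with one honest and one malicious expert. For the logarithmic loss, it is optimal to lie at every stage \cite{tk,teek}. The absolute loss was taken up by Etesami, Kiyavash, Leon, and Poor \cite{eklp}. Their main theorem \cite[Theorem 1]{eklp} says that, among policies fixed in advance for $N$ stages, constant lying is optimal within a factor
\begin{align}\label{eq:original}
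1+O\Big(\sqrt{\tfrac{\log_{1/\epsilon}N}{N}}\Big).
\end{align}
Their proof is the only earlier one that we know. It cuts a policy into runs of lies and runs of truths, computes the loss of each run, and compares these losses with logarithmic functions that telescope. A remainder, called the bonus, is then estimated using the Berry--Esseen theorem and a harmonic sum over the runs.

The theorem does not follow from the usual regret bound for MW, which grows linearly in $N$ when $\epsilon$ is fixed. Indeed, Bayraktar, Poor, and Zhang \cite{bpz} showed that a malicious expert who reacts to the past gains a linear amount over constant lying. A proof must therefore use both the randomness of the honest expert and the adversary's commitment.

In this paper, we use these two assumptions through symmetry. If the lies are fixed in advance, the weights after $k$ stages depend on how many errors the honest expert has made, but not on when he made them. The adversary's weight thus has the same covariance with the latest error as with the average of all $k$ errors, and this covariance is $O(1/\sqrt{k})$. An exact one-stage identity shows that these covariances are all that the adversary can gain over constant lying. No decomposition into runs, normal approximation, or estimate of binomial probabilities is needed. The resulting ratio is $1+O(1/\sqrt N)$, uniformly in $\epsilon$.

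Our ingredients have well-known relatives. Splitting the loss into a telescoping part and a bonus is the plan of \cite{eklp}, and it parallels the stability analysis of perturbed leaders by Kalai and Vempala \cite{kv}. Our identity is a discrete It\^o formula, a tool applied to two experts by Harvey, Liaw, Perkins, and Randhawa \cite{hlpr}. Devroye, Lugosi, and Neu \cite{dln} showed that adding random walks to the cumulative losses makes the leader change with probability $O(1/\sqrt k)$ at stage $k$. Here the honest expert supplies the random walk. Finally, the symmetry step is a standard device, and for Bernoulli variables it amounts to the binomial identity associated with de Moivre and Stein (see \cite{dz}). Our contribution is to choose the potential so that the bonus is exactly a covariance to which this step applies.

Section \ref{sec:model} sets up the model. Section \ref{sec:main} proves the theorem and then discusses its tightness. Section \ref{sec:conclusion} concludes. The appendix concerns tightness only.

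\section{Problem Formulation}\label{sec:model}

We use the model of \cite{tk,eklp}. Fix outcomes $y_1,\ldots,y_N\in\{0,1\}$. At stage $k$, expert $i\in\{1,2\}$ predicts $x_k^i\in\{0,1\}$. We record the errors of the two experts by
\begin{align}\nonumber
a_k:=|x^1_k-y_k|,\qquad b_k:=|x^2_k-y_k|.
\end{align}
The experts start with weights $\rho$ and $1-\rho$, where $\rho\in(0,1)$, and each error multiplies the weight of the erring expert by $\epsilon\in(0,1)$. Let $\rho_k$ be the share of the total weight held by expert 1 after $k$ stages. The learner predicts
\begin{align}\nonumber
\hat y_k=\rho_{k-1}x^1_k+(1-\rho_{k-1})x^2_k
\end{align}
and suffers the absolute loss $l_k:=|\hat y_k-y_k|$.

Expert 2 is \textbf{\textit{honest}} with accuracy $\mu\in[0,1]$. That is, $b_1,\ldots,b_N$ are independent Bernoulli variables with mean $q:=1-\mu$. Expert 1, the \textbf{\textit{adversary}}, knows the outcomes. He therefore decides at each stage whether to lie ($a_k=1$) or to tell the truth ($a_k=0$).

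\begin{definition}
An \textbf{offline policy} is a deterministic sequence $\Psi=(a_1,\ldots,a_N)\in\{0,1\}^N$. Its value is $V_N^{\Psi}(\rho):=\sum_{k=1}^N\E[l_k]$, and $\Psi^*$ denotes an offline policy of largest value. The \textbf{false policy} is $(1,\ldots,1)$, and its value is written $V^{\rm f}_N(\rho)$.
\end{definition}

\subsection{Preliminary Results}

Two formulas follow directly from the model. Since $y_k\in\{0,1\}$, the differences $x_k^1-y_k$ and $x_k^2-y_k$ never have opposite signs, so
\begin{align}\label{eq:loss}
l_k=b_k+\rho_{k-1}(a_k-b_k).
\end{align}
Next, let $S_k:=\sum_{i=1}^k(a_i-b_i)$, with $S_0=0$. After $k$ stages the ratio of the two weights is $\rho\epsilon^{S_k}/(1-\rho)$, so
\begin{align}\label{eq:weight}
\rho_k=w(S_k),\qquad w(s):=\frac{\rho\epsilon^s}{\rho\epsilon^s+1-\rho}.
\end{align}
The proof of the main theorem uses only that $w$ is decreasing and takes values in $(0,1)$.

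\section{Near-Optimality of the False Policy for the Absolute Loss Function}\label{sec:main}

We prove two lemmas and then deduce the theorem. Define the \textbf{\textit{potential}} $F:\mathbb{Z}\to\mathbb{R}$ by $F(0)=0$ and
\begin{align}\nonumber
F(s+1)-F(s)=\mu w(s)+q\,w(s+1),
\end{align}
so that $F$ is increasing. Define the \textbf{\textit{bonus}} at stage $k$ by
\begin{align}\nonumber
\beta_k:=(b_k-q)(\rho_k-\rho_{k-1}).
\end{align}

\begin{lemma}\label{lem:identity}
At every stage, $\beta_k\ge0$ and
\begin{align}\label{eq:identity}
l_k-b_k=\big[F(S_k)-F(S_{k-1})\big]+\beta_k .
\end{align}
\end{lemma}
\begin{proof}
Put $s=S_{k-1}$ and use \eqref{eq:loss} and \eqref{eq:weight}. If $a_k=b_k$, then $l_k-b_k$, the bracket, and $\beta_k$ all vanish. If $(a_k,b_k)$ is $(1,0)$ or $(0,1)$, then \eqref{eq:identity} reads, respectively,
\begin{align*}
w(s)&=\big[\mu w(s)+qw(s\!+\!1)\big]+q\big(w(s)-w(s\!+\!1)\big),\\
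-w(s)&=\big[-\mu w(s\!-\!1)-qw(s)\big]+\mu\big(w(s\!-\!1)-w(s)\big).
\end{align*}
Both hold because $\mu+q=1$. In each line the last term is $\beta_k$, and it is nonnegative because $w$ is decreasing.
\end{proof}

\begin{lemma}\label{lem:symmetry}
Let $D_k:=\frac1k\sum_{i=1}^k(b_i-q)$. For every offline policy,
\begin{align}\nonumber
\E[\beta_k]=\E[D_k\rho_k]\le\frac12\sqrt{\frac{\mu q}{k}}.
\end{align}
\end{lemma}
\begin{proof}
The variable $b_k-q$ has mean zero and is independent of $\rho_{k-1}$, so $\E[\beta_k]=\E[(b_k-q)\rho_k]$. Since the $a_i$ are constants, $\rho_k$ is a function of $b_1+\cdots+b_k$. Hence $\E[(b_i-q)\rho_k]$ is the same for all $i\le k$, and averaging over $i$ gives the equality. Finally, $D_k$ has mean zero and variance $\mu q/k$, so
\[
\E[D_k\rho_k]=\E\big[D_k(\rho_k-\tfrac12)\big]\le\tfrac12\E|D_k|\le\tfrac12\sqrt{\mu q/k}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
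For all $\epsilon,\rho\in(0,1)$, $\mu\in[0,1]$, and $N\ge1$,
\begin{align}\label{eq:gap}
0\le V_N^{\Psi^*}(\rho)-V_N^{\rm f}(\rho)\le\sqrt{\mu(1-\mu)N}.
\end{align}
Consequently, for $\mu<1$,
\begin{align}\label{eq:ratio}
1\le\frac{V_N^{\Psi^*}(\rho)}{V_N^{\rm f}(\rho)}\le1+\sqrt{\frac{\mu}{(1-\mu)N}},
\end{align}
and for $\mu=1$ the ratio equals $1$.
\end{theorem}
\begin{proof}
Sum \eqref{eq:identity} over $k$ and take expectations. For every offline policy $\Psi$ this gives
\begin{align}\label{eq:value}
V_N^{\Psi}(\rho)=qN+\E[F(S_N)]+\sum_{k=1}^N\E[\beta_k].
\end{align}
The false policy maximizes the middle term, because it maximizes $S_N$ for every realization of $b_1,\ldots,b_N$ and $F$ is increasing. By the two lemmas, the last term lies between $0$ and
\begin{align}\nonumber
\sqrt{\mu q}\,\sum_{k=1}^N\frac1{2\sqrt k}\le\sqrt{\mu qN}
\end{align}
for every offline policy, including the false one. This proves the upper bound in \eqref{eq:gap}, and the lower bound holds by the definition of $\Psi^*$.

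Under the false policy, \eqref{eq:loss} gives $l_k\ge b_k$ and $l_1\ge\rho$. Thus $V_N^{\rm f}(\rho)\ge\max\{qN,\rho\}$, and the claims about the ratio follow on dividing \eqref{eq:gap} by $V_N^{\rm f}(\rho)$.
\end{proof}

Since $\log_{1/\epsilon}N\ge1$ for $N\ge1/\epsilon$, the case $\rho=0.5$ yields the ratio \eqref{eq:original} for every $\epsilon\in(0,1)$. This is the full statement of \cite[Theorem 1]{eklp}.

\begin{remark}
Lemma \ref{lem:identity} and formula \eqref{eq:value} also hold for an online adversary, who chooses $a_k$ after seeing $b_1,\ldots,b_{k-1}$. The step that fails for him is the symmetry in Lemma \ref{lem:symmetry}, since his weight can depend on the order of the honest expert's errors. The linear gain found in \cite{bpz} therefore comes entirely from the bonus.
\end{remark}

\subsection{Tightness of the Approximation Ratio}

The proof of the main theorem is complete. As a complement, formula \eqref{eq:value} also gives the exact asymptotic size of the gap.

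\begin{proposition}\label{prop:tight}
For fixed $\epsilon,\rho,\mu\in(0,1)$, as $N\to\infty$,
\begin{align}\nonumber
V_N^{\Psi^*}(\rho)-V_N^{\rm f}(\rho)=(1+o(1))\sqrt{\tfrac{2}{\pi}\,\mu(1-\mu)N}.
\end{align}
\end{proposition}

The proof is in Appendix \ref{app:tight}. The lower bound uses a variant of the ratio policy of \cite{eklp}, which lies with frequency $1-\mu$ during the first half of the horizon and at every stage of the second half. We shorten the final run of lies to about $N^{2/3}$ stages.

\section{Conclusions and Future Directions}\label{sec:conclusion}

We wrote the learner's loss as the sum of the honest expert's loss, a potential that constant lying maximizes, and a nonnegative bonus. For offline policies, symmetry bounds the expected total bonus by $\sqrt{\mu(1-\mu)N}$. This recovers the theorem of Etesami, Kiyavash, Leon, and Poor with an error term of the correct order. The same proof applies to any learner whose weight on an expert is a fixed decreasing function of that expert's excess number of mistakes.

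A natural next question is whether an equally short argument handles several honest experts with different accuracies. Another is what should replace symmetry when the honest expert's errors are correlated over time.

\begin{thebibliography}{10}

\bibitem{lw}
N.~Littlestone and M.~K. Warmuth, ``The weighted majority algorithm,'' \emph{Information and Computation}, vol.~108, pp. 212--261, 1994.

\bibitem{cbl}
N.~Cesa-Bianchi and G.~Lugosi, \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{tk}
A.~Truong and N.~Kiyavash, ``Optimal adversarial strategies in learning with expert advice,'' in \emph{Proc. IEEE Conference on Decision and Control}, 2013.

\bibitem{teek}
A.~Truong, S.~R. Etesami, J.~Etesami, and N.~Kiyavash, ``Optimal attack strategies against predictors: Learning from expert advice,'' \emph{IEEE Transactions on Information Forensics and Security}, vol.~13, 2018.

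\bibitem{eklp}
S.~R. Etesami, N.~Kiyavash, V.~Leon, and H.~V. Poor, ``Optimal adversarial policies in the multiplicative learning system with a malicious expert,'' arXiv:2001.00543, 2020.

\bibitem{bpz}
E.~Bayraktar, H.~V. Poor, and X.~Zhang, ``Malicious experts versus the multiplicative weights algorithm in online prediction,'' \emph{IEEE Transactions on Information Theory}, vol.~67, no.~1, pp. 559--565, 2021.

\bibitem{kv}
A.~Kalai and S.~Vempala, ``Efficient algorithms for online decision problems,'' \emph{Journal of Computer and System Sciences}, vol.~71, pp. 291--307, 2005.

\bibitem{hlpr}
N.~J.~A. Harvey, C.~Liaw, E.~Perkins, and S.~Randhawa, ``Optimal anytime regret with two experts,'' arXiv:2002.08994, 2020.

\bibitem{dln}
L.~Devroye, G.~Lugosi, and G.~Neu, ``Prediction by random-walk perturbation,'' arXiv:1302.5797, 2013.

\bibitem{dz}
P.~Diaconis and S.~Zabell, ``Closed form summation for classical distributions: Variations on a theme of de Moivre,'' \emph{Statistical Science}, vol.~6, no.~3, pp. 284--302, 1991.

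\end{thebibliography}

\appendices

\section{Proof of Proposition \ref{prop:tight}}\label{app:tight}

Constants in this appendix may depend on $\epsilon,\rho,\mu$. Write $x^+=\max\{x,0\}$. The variables $\sqrt{k/(\mu q)}\,D_k$ converge in law to a standard normal variable. They have second moment $1$, so they are uniformly integrable. Hence $\E[D_k^+]\sim\sqrt{\mu q/(2\pi k)}$, and
\begin{align}\nonumber
T_n:=\sum_{k=1}^n\E[D_k^+]\sim\sqrt{2\mu qn/\pi}.
\end{align}
Since $D_k\rho_k\le D_k^+$, the proof of Theorem \ref{thm:main} gives $V_N^{\Psi^*}(\rho)-V_N^{\rm f}(\rho)\le T_N$.

For the lower bound, let $m=\lceil N^{2/3}\rceil$ and $n=N-m$. Let $\Psi$ be the policy with $a_k=\lceil qk\rceil-\lceil q(k-1)\rceil$ for $k\le n$ and $a_k=1$ for $k>n$. We bound the last two terms of \eqref{eq:value} for $\Psi$, and then the value of the false policy.

\emph{The bonus.} For $k\le n$ we have $S_k=\lceil-kD_k\rceil$. Both $w(s)$ and $1-w(-s)$ decay exponentially as $s\to\infty$, so $x^+-x\,w(\lceil-x\rceil)$ is at most a constant $C$ for all real $x$. Taking $x=kD_k$ gives $D_k\rho_k\ge D_k^+-C/k$. The bonuses after stage $n$ are nonnegative, so Lemma \ref{lem:symmetry} yields
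\begin{align}\nonumber
\sum_{k=1}^N\E[\beta_k]\ge T_n-O(\ln N).
\end{align}

\emph{The potential.} The variable $S_N$ has mean $\nu=\lceil qn\rceil+m-qN\ge\mu m$ and variance $\mu qN$. The increments of $F$ lie in $[0,1]$, so
\begin{align}\nonumber
F(s)\ge\min\{s,0\}\ge-\frac{(s-\nu)^2}{4\nu}.
\end{align}
Therefore $\E[F(S_N)]\ge-qN/(4m)\ge-N^{1/3}$.

\emph{The false policy.} Under this policy, $S_k$ increases by one when $b_k=0$ and is otherwise unchanged. By \eqref{eq:loss},
\begin{align}\nonumber
V_N^{\rm f}(\rho)\le qN+\sum_{s\ge0}w(s)=qN+O(1).
\end{align}

Together these estimates give $V_N^{\Psi}(\rho)-V_N^{\rm f}(\rho)\ge T_n-O(N^{1/3})$. Since $n\sim N$, the proposition follows. \hfill$\square$

\end{document}
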